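# Beyond One-Step Optimality: The Approximation Ratio of Expected Coverage Improvement under Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint active search spends $n$ expensive evaluations covering the designs that meet given thresholds. Its standard policy, expected coverage improvement (ECI), is Bayes-optimal when one evaluation remains. We determine how much of this optimality survives over a whole run when the policy's model is correct: the objectives are independent, unit-variance Matérn-5/2 Gaussian processes, observed with Gaussian noise of standard deviation $\sigma>0$. On the cube $[0,1]^d$, fix the dimension, the number of objectives and the length scale $\ell$. The worst ratio, over thresholds and resolutions, between the expected coverage of ECI and that of the optimal policy is $\Theta(\min\{1+\sigma,\sqrt n\}^{-d})$. Over all noise levels it is $\Theta(n^{-d/2})$, whereas a simple variant of ECI achieves a constant ratio. We also give two examples with fixed noise. With small $\ell$ and high thresholds, ECI can need $e^{\Omega(1/\ell)}$ evaluations where $2d+3$ suffice. On a high-dimensional ball, its ratio can be $O(e^{-d^{1/5}})$ even though satisfactory designs exist with probability tending to one.

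## 1. Introduction

A design team often needs several distinct configurations that meet its specifications, and each trial may cost hours of simulation. Malkomes et al. (2021) formalize this task as *constraint active search* (CAS). A sample covers a ball of radius $r$, and the utility of a dataset is the volume of satisfactory designs it covers. Their policy, ECI, always takes the sample with the largest expected immediate gain.

That paper's first theorem states that ECI is Bayes-optimal with one iteration left. Its other theorems concern the fill distance of a fixed region. None compares a full run of ECI with the optimal policy when the region must be learned. Greedy search is known to fail on specially built discrete priors, but one could hope that the smooth stationary priors used in practice exclude such failures.

They do not. Near a rare satisfactory design, an objective looks like a smooth peak. Samples on the flank of the peak reveal its position, while noisy samples at the flat top reveal very little. We show that in this regime ECI takes at most $d+1$ samples on the flank before it settles at the top. A better policy takes order $n$ such samples, which can reduce the uncertainty by a factor of order $\sqrt n$ in each of $d$ directions.

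Our contributions, all for correctly specified Matérn-5/2 priors with noise, are as follows.

- On the cube, for fixed dimension, number of objectives and length scale, we determine the Bayes-optimal value up to constants. A simple policy, *anchored ECI*, attains it up to a constant factor (Theorem 1).
- In the same setting, we prove that the worst-case approximation ratio of ECI is $\Theta(\min\{1+\sigma,\sqrt n\}^{-d})$ (Theorem 2). This gives a multi-step guarantee for ECI and a matching example.
- We show that ECI has no guarantee uniform in the length scale or the dimension, even at fixed noise (Theorems 3 and 4). The high-dimensional example does not rely on satisfactory designs being unlikely to exist.

## 2. Related Work

### 2.1. Active Search

Garnett et al. (2012) shows that a longer lookahead can be arbitrarily better than a shorter one, using finite priors made of perfectly correlated clumps. Jiang et al. (2017) rules out efficient constant-factor approximations for general priors in an oracle model. These are the closest lower bounds that we know, and both design the prior to defeat the policy. Our examples use the prior from the CAS experiments and vary only its numerical parameters.

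Myopic rules have also been compared with optimal ones in cost-aware Bayesian optimization (Astudillo et al., 2021) and in linear regression (Mussmann, 2026). Siam et al. (2026) studies a version of CAS in objective space. We know of no earlier approximation ratio for ECI against the optimal adaptive policy.

### 2.2. Bayesian Optimization and Bandits

Maximizing the probability of exceeding a target goes back to Kushner (1964), and Cai et al. (2021) uses it to find a single good design. Wang et al. (2016) relates this rule to confidence bounds. We use that relation and the variance bound of Srinivas et al. (2010) in Theorem 4.

The principle that rewarding actions can be uninformative is well known (Vergassola et al., 2007; Bubeck et al., 2009; Lattimore & Szepesvári, 2017). Flatness at the optimum drives the regret lower bounds of Rusmevichientong & Tsitsiklis (2010) and Scarlett (2018). Our task is to show that ECI is forced into such actions, and to compute the resulting loss in coverage.

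### 2.3. Excursions of Gaussian Fields

We condition on a random location being satisfactory. Adler et al. (2012) uses this change of measure for rare-event simulation. Our bound on the height of a posterior follows the treatment of likelihood ratios in Ibragimov & Has'minskii (1981). We refer to Adler & Taylor (2007) for standard Gaussian inequalities.

## 3. Constraint Active Search over a Full Budget

### 3.1. Problem Statement

Let $f_1,\dots,f_m$ be independent centered Gaussian processes on $\mathbb R^d$ with the $C^4$ Matérn kernel

$$k(x,x')=\kappa(|x-x'|/\ell),\qquad \kappa(s)=(1+s+s^2/3)e^{-s}.$$

Evaluating $x_t$ returns $y_{tj}=f_j(x_t)+\sigma\xi_{tj}$ for each $j$, where $\sigma>0$ and the $\xi_{tj}$ are independent standard normals. The search space is $\mathcal X=[0,1]^d$, except in Theorem 4. Thresholds $\boldsymbol\tau\in\mathbb R^m$ define the satisfactory region

$$\mathcal S=\{x\in\mathcal X: f_j(x)\ge\tau_j\text{ for all }j\}.$$

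Write $\mathbf X_t=\{x_1,\dots,x_t\}$, $\mathcal D_t$ for the data, and $\mathbb N_r(\cdot)$ for the open Euclidean $r$-neighborhood. The utility is $u(\mathcal D_n)=\mathrm{Vol}(\mathbb N_r(\mathbf X_n)\cap\mathcal S)$.

**Definition 3.1** (Value)**.** The *value* of a policy is $V_n=\mathbb E\,u(\mathcal D_n)/\mathbb E\,\mathrm{Vol}(\mathcal S)$. Its supremum over all policies is $V_n^*$.

The denominator does not depend on the policy, so ratios of values are ratios of expected utilities.

Let $p_t(w)=\mathbb P(w\in\mathcal S\mid\mathcal D_t)$, and let $U_t=\mathcal X\setminus\mathbb N_r(\mathbf X_t)$ be the uncovered set. Starting from no data, ECI selects

$$x_{t+1}\in\arg\max_{x\in\mathcal X}\int_{\mathbb N_r(x)\cap U_t}p_t(w)\,dw .$$

Our results hold for every measurable tie-breaking rule.

### 3.2. Anchored ECI

*Anchored ECI* evaluates each of the corners $0,e_1,\dots,e_d$ exactly $\lfloor n/(2d+2)\rfloor$ times, and follows ECI for the rest of the budget. To describe its performance, put

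$$\tau=\max\{1,\tau_1,\dots,\tau_m\},\qquad \varepsilon_n=\min\Big\{1,\frac{1+\sigma/\sqrt n}{\tau}\Big\}.$$

Informally, $\varepsilon_n$ is the accuracy to which $n$ well-placed samples locate a rare satisfactory design. Plain ECI can stall at accuracy $\varepsilon_1$.

### 3.3. Theoretical Analysis

All proofs are in the supplement. In the next two theorems, $c,C>0$ depend only on $d$, $m$ and $\ell$.

**Theorem 1.** For all $\sigma>0$, $\boldsymbol\tau\in\mathbb R^m$, $r>0$ and $n\ge 2d+2$,

$$c\min\{1,n(r/\varepsilon_n)^d\}\le V_n(\text{anchored ECI})\le V_n^*\le C\min\{1,n(r/\varepsilon_n)^d\}.$$

Our main result compares ECI with this benchmark.

**Theorem 2.** For all $\sigma>0$ and $n\ge2d+2$,

$$\frac{c}{\min\{1+\sigma,\sqrt n\}^{d}}\le\inf_{\boldsymbol\tau,\,r}\frac{V_n(\mathrm{ECI})}{V_n^*}\le\frac{C}{\min\{1+\sigma,\sqrt n\}^{d}} .$$

In particular, the infimum over $\sigma$, $\boldsymbol\tau$ and $r$ is $\Theta(n^{-d/2})$.

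For bounded noise, one-step optimality therefore extends to a constant-factor guarantee at every budget $n\ge2d+2$. The loss $n^{-d/2}$ occurs when $\sigma$ is of order $\sqrt n$ or larger.

## 4. Further Hard Instances

### 4.1. Short Length Scales

The constant $c$ in Theorem 2 must depend on $\ell$, however small the noise is.

**Theorem 3.** Fix $d$, $m$, $\sigma>0$ and $\delta\in(0,1)$. There is $c=c(d,\delta)>0$ with the following property. For every sufficiently small $\ell$, there are thresholds and a resolution such that

$$V^*_{2d+3}\ge1-\delta,\qquad V_n(\mathrm{ECI})\le\delta\quad\text{for all }n\le e^{c/\ell}.$$

### 4.2. High Dimensions

The hard instances in Theorems 2 and 3 have high thresholds, so $\mathcal S$ is empty for most draws from the prior. In high dimensions ECI also fails on typical draws. Let $\omega$ be the volume of the unit ball, so that no dataset of size $n$ has utility above $n\omega r^d$.

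**Theorem 4.** Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and set

$$m=\sigma=1,\quad \ell=d^{1/4},\quad \tau_1=d^{1/4}/\sqrt3-\log d,\quad r=d^{-3},\quad n=4d\lceil d^{3/4}\rceil .$$

As $d\to\infty$, $\mathbb P(\mathcal S\neq\emptyset)\to1$, and some policy has expected utility at least $(\tfrac12-o(1))\,n\omega r^d$. For all sufficiently large $d$, the expected utility of ECI is at most $e^{-d^{1/5}}n\omega r^d$.

### 4.3. Baseline Methodologies

Malkomes et al. (2021) compares ECI with ONE-S, which maximizes $p_t$, and with EZ, which maximizes the binary entropy of $p_t$. Neither avoids our examples, and a small initial design does not repair ECI.

**Proposition 1.** (i) The upper bounds for ECI in Theorems 2–4 also hold for ONE-S and EZ. (ii) In the setting of Theorem 2, let $\sigma=\sqrt n$. If a policy chooses its first $s<n$ points in any way and then follows ECI, then $\inf_{\boldsymbol\tau,r}V_n/V_n^*\le C((s+1)/n)^{d/2}$.

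## 5. Implications for Practice

When the noise is large, Theorem 1 and Proposition 1 settle how much of the budget an initial design needs before ECI takes over. A constant fraction is necessary and sufficient for a constant worst-case ratio. Theorem 3 suggests a further precaution: after a promising peak is found, take a few samples about one length scale away from it.

Our examples are asymptotic, and we report no experiments. They do not measure the loss on any particular benchmark.

## 6. Conclusion and Future Work

For noisy Matérn-5/2 objectives on a cube, with the dimension, number of objectives and length scale fixed, we determine the approximation ratio of ECI up to constants and give a variant with a constant ratio. Three questions remain.

**Lookahead:** What is the ratio of the policy that looks $h$ steps ahead? Proposition 1 suggests $(h/n)^{d/2}$, but we have not proved this.

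**Typical draws:** In fixed dimension, can ECI lose an unbounded factor while $\mathbb P(\mathcal S\ne\emptyset)$ stays bounded below?

**Uniform guarantees:** Is there an efficient policy whose ratio does not depend on $\ell$?

# Supplementary Material

In Sections A–D, the positive constants $c,C$ depend only on $d,m,\ell$ and may change between lines. A subscript lists a different dependence. We include any randomization of the policy in $\mathcal D_0$, so $\mathcal D_t$ determines $x_{t+1}$. When $\tau>1$, we order the objectives so that $\tau_1=\tau$. We write $\bar\Phi$ for the standard normal tail and put $q=d+1$.

## A. Planting a Satisfactory Design

Let $p=\prod_j\bar\Phi(\tau_j)=\mathbb E\,\mathrm{Vol}(\mathcal S)$ and $L_t=p_t/p$. Draw $z$ uniformly from $\mathcal X$, independently of everything else, and let $\mathbb Q$ be the law conditioned on $z\in\mathcal S$. For every nonnegative $\Psi$,

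$$\mathbb E_{\mathbb Q}\Psi(z,\mathcal D_t)=\mathbb E\int_{\mathcal X}\Psi(w,\mathcal D_t)L_t(w)\,dw. \tag{1}$$

Hence the posterior density of $z$ under $\mathbb Q$ is $\pi_t=L_t/\int_{\mathcal X}L_t$, and

$$V_t=\mathbb Q(z\notin U_t),\qquad V_{t+1}-V_t=\mathbb E\int_{\mathbb N_r(x_{t+1})\cap U_t}L_t. \tag{2}$$

Thus CAS is a search for a single hidden point $z$.

By stationarity, under $\mathbb Q$ the point $z$ is uniform, and $z$, the noise and the shifted field $F=f(z+\cdot)$ are independent. The value $H_j=F_j(0)$ is a standard normal conditioned to exceed $\tau_j$. Put $\psi(s)=\kappa(\sqrt s/\ell)$ and $\tau_j^+=\max\{\tau_j,0\}$. Regressing $F_j$ on $H_j$ gives

$$F_j(v)=\tau_j^+\psi(|v|^2)+R_j(v). \tag{3}$$

Here $R_j(v)$ is $(H_j-\tau_j^+)\psi(|v|^2)$ plus a $C^1$ Gaussian process whose law does not involve the thresholds. The moments of $H_j-\tau_j^+$ are bounded uniformly in $\tau_j$, and the $C^1$ norm of that process on a compact set has Gaussian tails. Therefore

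$$R:=\max_j\sup_{v\in[-1,1]^d}\big(|R_j(v)|+|\nabla R_j(v)|\big)\quad\text{satisfies}\quad\mathbb E_{\mathbb Q}R^q\le C.$$

Differentiating the kernel gives

$$\psi'(s)=-\frac{(1+\sqrt s/\ell)e^{-\sqrt s/\ell}}{6\ell^2},\qquad |\kappa'(s)|=\frac{s(1+s)e^{-s}}3\le\min\{s,e^{-s/2}\}. \tag{4}$$

In particular, $\psi$ is bi-Lipschitz on $[0,d]$. When $\tau$ is large, an observation at $x$ is a noisy measurement of $|x-z|^2$.

## B. The Bayes-Optimal Value

Define

$$M_t=\sigma^{-1}\sum_{i\le t}\sum_{j\le m}\xi_{ij}\nabla F_j(x_i-z).$$

Given $(F,z)$, this is a martingale. Burkholder's inequality and (3) give, in the norm of $L^q(\mathbb Q)$,

$$\|M_t\|_q\le C\tau\sqrt t/\sigma. \tag{5}$$

**Lemma 1.** For every policy, every closed set $G\subseteq\mathcal X$ determined by $\mathcal D_t$, and every $0<\varepsilon\le1$,

$$\mathbb E\sup_G L_t\le C_d\,\varepsilon^{-d}\Big(1+\varepsilon^q\,\mathbb E_{\mathbb Q}\big[|M_t|^q\,\mathbf 1\{\mathrm{dist}(z,G)\le\sqrt d\,\varepsilon\}\big]\Big).$$

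The supremum is taken to be zero if $G$ is empty.

*Proof.* For fixed data, $L_t(w)$ is proportional to the likelihood

$$\mathbb E_F\exp\Big(-\frac1{2\sigma^2}\sum_{i,j}(y_{ij}-F_j(x_i-w))^2\Big).$$

Since $R$ is integrable, we may differentiate under the expectation. This gives

$$\nabla\log L_t(z)=-\mathbb E_{\mathbb Q}[M_t\mid z,\mathcal D_t].$$

Partition $\mathcal X$ into equal cubes with side in $[\varepsilon/2,\varepsilon]$. Because $q>d$, Morrey's inequality applied to $L_t^{1/q}$ on such a cube $I$ gives

$$\sup_I L_t\le C_d\,\varepsilon^{-d}\int_I L_t\,\big(1+\varepsilon^q|\nabla\log L_t|^q\big).$$

Sum over the cubes meeting $G$, take expectations using (1), and apply conditional Jensen's inequality. ∎

**Lemma 2.** For every policy and $t\ge1$, $\mathbb E\sup_{\mathcal X}L_t\le C\varepsilon_t^{-d}$.

*Proof.* Lemma 1 and (5) give the bound $C\min\{1,\sigma/(\tau\sqrt t)\}^{-d}$. It remains to prove the bound $C\tau^d$, since the smaller of the two is at most $C\varepsilon_t^{-d}$.

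We have $\mathbb E\sup p_t\le\mathbb P(\mathcal S\ne\emptyset)$. Partition $\mathcal X$ into at most $C\tau^d$ cubes of side at most $1/\tau$. By independence of the objectives, it suffices to show that $\mathbb P(\sup_I f_j\ge\tau_j)\le C\bar\Phi(\tau_j)$ for each cube $I$. This is trivial if $\tau_j\le1$.

Otherwise, let $b$ be the center of $I$ and write $f_j(x)=k(x,b)f_j(b)+\rho(x)$. The process $\rho$ is independent of $f_j(b)$ and vanishes at $b$. Hence $Y=\tau\sup_I|\rho|\le\sqrt d\sup_I|\nabla\rho|$ satisfies $\mathbb Ee^{2Y}\le C$. The normal hazard rate is at most $\tau_j+1$ on $(-\infty,\tau_j]$, so

$$\mathbb P(\sup_I f_j\ge\tau_j)\le2\,\mathbb E\,\bar\Phi(\tau_j-Y/\tau)\le2\bar\Phi(\tau_j)\,\mathbb Ee^{2Y}.\qquad∎$$

The next lemma is the greedy argument of Nemhauser et al. (1978).

**Lemma 3.** Suppose a policy follows ECI after step $s\le n/2$. Let $A\subseteq\mathcal X$ be determined by $\mathcal D_s$, with $\mathbb Q(z\in A)\ge1/2$. If $A$ always lies in a union of $K$ balls of radius $K\varepsilon$, then $V_n\ge c_{d,K}\min\{1,n(r/\varepsilon)^d\}$.

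*Proof.* The set $A$ is covered by at most $J=K(1+2K\varepsilon/r)^d$ open $r$-balls centered in $\mathcal X$. ECI gains at least as much as the best of these. By (1) and (2), for $t\ge s$,

$$V_{t+1}-V_t\ge\mathbb Q(z\in A\cap U_t)/J\ge(1/2-V_t)/J.$$

Hence $V_n\ge(1-e^{-n/(2J)})/2$. ∎

**Proof of Theorem 1.** By (2), Lemma 2 and $L_0=1$, every step of every policy gains at most $Cr^d\varepsilon_n^{-d}$. Together with $V_n\le1$, this proves the upper bound.

For the lower bound, if $\varepsilon_n=1$, apply Lemma 3 with $A=\mathcal X$. Otherwise $\tau=\tau_1$. By (3), the average observation of $f_1$ at an anchor $b$ differs from $\tau\psi(|z-b|^2)$ by at most $C(1+\sigma/\sqrt n)$ in $\mathbb Q$-mean. Dividing by $\tau$, clipping to $\psi([0,d])$ and inverting $\psi$ estimates $|z-b|^2$ with mean error at most $C\varepsilon_n$. Now use

$$2\langle z-b,v\rangle=|v|^2+|z-b|^2-|z-b-v|^2 \tag{6}$$

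with $b=0$ and $v=e_i$, and project onto $\mathcal X$. This yields $\hat z\in\mathcal X$ with $\mathbb E_{\mathbb Q}|\hat z-z|\le C\varepsilon_n$. By Markov's inequality, Lemma 3 applies to the points of $\mathcal X$ within $2C\varepsilon_n$ of $\hat z$. ∎

## C. Where ECI Samples

Until it covers $z$, ECI picks points whose distances to earlier samples match those of $z$.

**Lemma 4.** Fix $d,m,\ell$, $t\ge1$ and $\eta>0$. If $x_{t+1}$ is chosen by ECI, then

$$\mathbb Q\Big(z\in U_t,\ \max_{i\le t}\big||x_{t+1}-x_i|-|z-x_i|\big|>\eta\Big)\to0\quad\text{as }\max\{r,\varepsilon_1\}\to0 .$$

The convergence is uniform in the other parameters and in the rule that chose $x_1,\dots,x_t$.

*Proof.* Fix $\delta>0$. In this proof, constants may also depend on $t$ and $\delta$. Let $w$ maximize $p_t$ over the points of $\mathcal X$ at distance at most $r$ from $x_{t+1}$.

*Step 1: $w$ is not much less likely than $z$.* The event that $z\in U_t$ and $\int_{U_t}\pi_t<\delta$ has probability at most $\delta$. If $\int_{U_t}\pi_t\ge\delta$, cover $\mathcal X$ by $Cr^{-d}$ balls of radius $r$ centered in $\mathcal X$. One of them has uncovered posterior mass at least $cr^d$. So does the ball chosen by ECI, and thus $\pi_t(w)\ge c$.

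By (1) and Lemma 2, $\mathbb E_{\mathbb Q}\sup\pi_t=\mathbb E\sup L_t\le C\varepsilon_1^{-d}$. Markov's inequality now shows that, on $\{z\in U_t\}$ and outside an event of probability $2\delta$,

$$p_t(w)/p_t(z)\ge c\,\varepsilon_1^d. \tag{7}$$

*Step 2: a point that fits the data badly is much less likely than $z$.* Fix an objective $j$, with posterior mean $\mu$ and variance $v_t$. On the reproducing kernel Hilbert space of $k$, define

$$J(g)=\|g\|^2+\sigma^{-2}\sum_{i\le t}(y_{ij}-g(x_i))^2.$$

Put $a(x)=(\tau_j-\mu(x))_+/\sqrt{v_t(x)}$. The posterior probability that $f_j(x)\ge\tau_j$ lies between $\bar\Phi(a(x))$ and $2\bar\Phi(a(x))$. Completing the square gives

$$\min\{J(g):g(x)\ge\tau_j\}=\min J+a(x)^2.$$

If $g(w)\ge\tau_j$, the reproducing property gives $\|g\|^2\ge(\tau_j^+)^2+\|g-\tau_j^+k(\cdot,w)\|^2$. By Cauchy–Schwarz,

$$\min J+a(w)^2\ge(\tau_j^+)^2+E_j,\qquad E_j:=\max_{i\le t}\frac{(y_{ij}-\tau_j^+k(x_i,w))^2}{1+\sigma^2}.$$

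At $z$, minimizing subject to $g(z)=H_j$ gives $\min J+a(z)^2\le H_j^2+\chi_j$. Here $\chi_j$ is the sum of the squared standardized prediction errors of $y_{1j},\dots,y_{tj}$, given $z$, $H_j$ and the preceding data. Each error is conditionally standard normal, so $\mathbb E_{\mathbb Q}\chi_j=t$.

Set $K_j=H_j^2-(\tau_j^+)^2+\chi_j$. Then $K_j\ge0$, $\mathbb E_{\mathbb Q}K_j\le t+2$, and $a(w)^2-a(z)^2\ge E_j-K_j$. Since $\bar\Phi(a)$ is within constant factors of $e^{-a^2/2}/(1+a)$ for $a\geq 0$,

$$\bar\Phi(a(w))/\bar\Phi(a(z))\le C(1+\sqrt{K_j})\,e^{(K_j-E_j)/2}\le Ce^{K_j-E_j/2}.$$

*Step 3: comparison.* Multiply over $j$, apply Markov's inequality to $\sum_jK_j$, and use (7). Outside a further event of probability $\delta$, we obtain $E_1\le C+2d\log(1/\varepsilon_1)$.

By (3), outside another event of probability $\delta$, we have $|y_{i1}/\tau-\psi(|z-x_i|^2)|\le C\varepsilon_1$ for all $i\le t$. Therefore

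$$\big|\psi(|w-x_i|^2)-\psi(|z-x_i|^2)\big|\le C\varepsilon_1\sqrt{1+\log(1/\varepsilon_1)} .$$

The right side tends to zero, $\psi$ is bi-Lipschitz, and $|w-x_{t+1}|\le r$. Since $\delta$ was arbitrary, the lemma follows. ∎

Call $x_1,\dots,x_t$ *$\eta$-consistent with $w$* if

$$\big||x_j-x_i|-|w-x_i|\big|\le\eta\quad\text{for all }i<j\le t.$$

Let $h_t(w)$ be the distance from $w$ to the affine hull of $x_1,\dots,x_{\min\{t,d\}}$, with $h_0=\infty$.

**Lemma 5.** Given $d$, $t$ and $\beta,\zeta>0$, there are $\eta,\gamma>0$ such that every sequence $x_1,\dots,x_t\in\mathcal X$ that is $\eta$-consistent with $w\in\mathcal X$ has these properties.

(a) $|x_i-w|\le\zeta$ for all $i\ge d+2$.

(b) If $h_t(w)\ge\beta$, then each $|x_i-w|$ is at most $\zeta$ or at least $\beta$.

(c) If $t=d$ and $h_d(w)\ge\beta$, the matrix with rows $x_i-w$ has least singular value at least $\gamma$.

*Proof.* First take $\eta=0$. Once a point equals $w$, all later points do. If $x_j\ne w$, the earlier points lie on the hyperplane bisecting $w$ and $x_j$, and $x_j$ does not. So the points other than $w$ form an affinely independent initial segment, of length at most $d+1$. This gives (a) with $\zeta=0$.

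Suppose also that $t\ge d$ and $h_d(w)\ge\beta$. Then the affine hull of $x_1,\dots,x_d$ is a hyperplane missing $w$, so the matrix in (c) is invertible. If $x_{d+1}$ exists and differs from $w$, it is the mirror image of $w$ in this hyperplane, at distance at least $2\beta$ from $w$. For $i\le d$, (b) holds for every $\eta$, because $|x_i-w|\ge h_t(w)$.

Finally, $h_t$ is an infimum of continuous functions of $(x_1,\dots,x_t,w)$, so the condition $h_t\ge\beta$ is closed. If the lemma failed along a sequence $\eta=\gamma\to0$, a subsequential limit would contradict the case $\eta=0$. ∎

**Lemma 6.** For every $\delta>0$ there is $\beta=\beta(d,\delta)>0$ such that $\mathbb Q(h_d(z)<\beta)\le\delta$, for every policy and all parameter values.

*Proof.* Choose $b>0$ so that $z$ is within $b$ of $\partial\mathcal X$ with probability at most $\delta/2$. Call the other points of $\mathcal X$ interior. Since $x_1$ is independent of $z$, we have $\mathbb Q(h_1(z)<\beta_1)\le\omega\beta_1^d$.

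Let $1\le t<d$, condition on $\mathcal D_t$, and let $A$ be the affine hull of $\mathbf X_t$. Points with a given projection onto $A$ and a given positive distance from $A$ form a sphere of dimension at least one. The kernel is isotropic, so $p_t(w)$ depends only on the distances $|w-x_i|$ and is constant on each sphere. Given its sphere, $z$ is therefore uniform on the part inside $\mathcal X$.

Consider a sphere of radius at least $\beta_t$ that contains an interior point. Its radius is at most $\sqrt d$, so a fraction at least $c_{d,b}$ of it lies in $\mathcal X$. If $h_{t+1}(w)<\beta_{t+1}$, the component of $w$ normal to $A$ is within $\beta_{t+1}$ of a fixed line through the origin. Such points form a fraction at most $C_d\beta_{t+1}/\beta_t$ of the sphere. Hence

$$\mathbb Q\big(z\text{ interior},\ h_t(z)\ge\beta_t,\ h_{t+1}(z)<\beta_{t+1}\big)\le C_{d,b}\,\beta_{t+1}/\beta_t.$$

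Choose $\beta_1,\dots,\beta_d$ successively so that each of these $d$ bounds is at most $\delta/(2d)$, and take $\beta=\beta_d$. ∎

## D. Proofs of Theorems 2 and 3

**The lower bound in Theorem 2.** We claim that

$$V_n(\mathrm{ECI})\ge c\min\{1,n(r/\varepsilon_1)^d\}. \tag{8}$$

By Theorem 1, this bounds the ratio below by $c(\varepsilon_n/\varepsilon_1)^d$. That suffices, because

$$\frac{\varepsilon_n}{\varepsilon_1}\ge\frac{1+\sigma/\sqrt n}{1+\sigma}\ge\frac1{\min\{1+\sigma,\sqrt n\}}.$$

Take $\beta$ from Lemma 6 with $\delta=1/12$, and take $\eta,\gamma$ from Lemma 5(c). By Lemma 4 there is $c_0\in(0,1)$ with the following property. If $\max\{r,\varepsilon_1\}\le c_0$, then the probability that $z\in U_d$ and $x_1,\dots,x_d$ is not $\eta$-consistent with $z$ is at most $1/12$.

If $\max\{r,\varepsilon_1\}>c_0$, then (8) follows from Lemma 3 with $A=\mathcal X$ and $\varepsilon=\max\{r,\varepsilon_1\}$. If $V_d\ge1/4$, then (8) is immediate.

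In the remaining case, let $A$ consist of the $w\in\mathcal X$ such that $x_1,\dots,x_d$ is $\eta$-consistent with $w$, $h_d(w)\ge\beta$, and

$$|y_{i1}/\tau-\psi(|w-x_i|^2)|\le C\varepsilon_1\quad\text{for all }i\le d.$$

By (3), for large $C$ the last condition fails at $z$ with probability at most $1/12$. Thus $\mathbb Q(z\in A)\ge1-\frac14-\frac3{12}=\frac12$.

If $w$ and $w+v$ both lie in $A$, their squared distances to each $x_i$ differ by at most $C\varepsilon_1$. That is, $\big||v|^2-2\langle v,x_i-w\rangle\big|\le C\varepsilon_1$. Lemma 5(c) gives

$$2\gamma|v|\le\sqrt d\,(|v|^2+C\varepsilon_1).$$

So $|v|\le\gamma/\sqrt d$ implies $|v|\le C\varepsilon_1$. Divide $\mathcal X$ into a bounded number of cells of diameter at most $\gamma/\sqrt d$. Each meets $A$ in a set of diameter at most $C\varepsilon_1$. Lemma 3 with $s=d$ proves (8). ∎

**Common setup for the upper bounds.** Fix $n\ge d$ and $\sigma,\ell,\lambda>0$. Set all thresholds equal to $\tau$, put $r=\lambda/\tau$, and let $\tau\to\infty$. For fixed $\eta>0$ and $\beta\ge0$, define

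$$G_t=\{w\in\mathcal X: x_1,\dots,x_t\text{ is $\eta$-consistent with }w,\ h_t(w)\ge\beta\}.$$

Suppose $z$ is first covered at step $t+1$ and $h_d(z)\ge\beta$. Then $z\in U_t$, and either consistency fails or $z\in G_t\cap\mathbb N_r(x_{t+1})$. Lemma 4 and (1) give

$$V_n(\mathrm{ECI})\le\mathbb Q(h_d(z)<\beta)+\omega r^d\sum_{t<n}\mathbb E\sup_{G_t}L_t+o(1). \tag{9}$$

We will apply Lemma 1 with $\varepsilon$ proportional to $1/\tau$. Let $\mathcal A_t$ be the event $\{\mathrm{dist}(z,G_t)\le\sqrt d\,\varepsilon\}$. For large $\tau$, on $\mathcal A_t$ the samples are $2\eta$-consistent with $z$ and $h_t(z)\ge\beta/2$. Also, by (3),

$$|M_t|\le\frac\tau\sigma\sum_{i\le t}\sum_{j\le m}|\xi_{ij}|\Big(\frac{|\kappa'(|x_i-z|/\ell)|}{\ell}+\frac R\tau\Big). \tag{10}$$

**The upper bound in Theorem 2.** For $\sigma<1$ the claim is trivial, so assume $\sigma\ge1$. Take $\beta=0$, and choose $\eta$ so that $2\eta$-consistency implies Lemma 5(a) with $\zeta=1/n$ for all $t<n$.

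On $\mathcal A_t$, the factor $|\kappa'|/\ell$ in (10) is at most $1/\ell$ for $i\le d+1$, and at most $1/(n\ell^2)$ for all other $i$. Hence $\|M_t\mathbf 1_{\mathcal A_t}\|_q\le C\tau/\sigma$ for large $\tau$, with $C$ independent of $n$. Lemma 1 with $\varepsilon=\sigma/\tau$ and (9) give

$$V_n(\mathrm{ECI})\le Cn(\lambda/\sigma)^d+o(1).$$

Choose $\lambda=(1+\sigma/\sqrt n)\,n^{-1/d}$. For large $\tau$ we have $n(r/\varepsilon_n)^d=1$, so Theorem 1 gives $V_n^*\ge c$. Meanwhile $V_n(\mathrm{ECI})\le C(1/\sigma+1/\sqrt n)^d+o(1)$. This proves the claim. ∎

**Proof of Theorem 3.** Take $\lambda=1$, and take $\beta$ from Lemma 6 with failure probability $\delta/2$. Set

$$b=\ell^{-1}e^{-\beta/(4\ell)},\qquad n=\lfloor e^{\beta/(16\ell)}\rfloor.$$

Choose $\eta$ so that $2\eta$-consistency implies Lemma 5(b), with parameters $\beta/2$ and $\zeta=\ell^2b$, for all $t<n$. By (4), on $\mathcal A_t$ every factor $|\kappa'|/\ell$ in (10) is at most $b$. Thus $\|M_t\mathbf 1_{\mathcal A_t}\|_q\le C_{d,m}\,nb\tau/\sigma$ for large $\tau$. Lemma 1 with $\varepsilon=\sigma/(nb\tau)$ and (9) give

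$$V_n(\mathrm{ECI})\le\delta/2+C_{d,m}(n^2b/\sigma)^d+o(1).$$

Since $n^2b\to0$ as $\ell\to0$, this is at most $\delta$ when $\ell$ is small and $\tau$ is then large. The value is nondecreasing in the budget, so we may take $c=\beta/16$.

For the competing policy, assume $\ell\le1/2$ and evaluate each anchor once. As in Theorem 1, this gives $\hat z\in\mathcal X$ with $|\hat z-z|\le\ell$, with probability tending to one as $\tau\to\infty$. Next evaluate $\hat z$ and, for each $i$, one of $\hat z\pm\ell e_i$ that lies in $\mathcal X$. These $d+1$ points are then within $2\ell$ of $z$.

On $[0,4\ell^2]$, (4) gives $|\psi'|\ge1/(15\ell^2)$. By scaling, $\mathbb E_{\mathbb Q}\sup_{|v|\le2\ell}|R_1(v)|\le C_d$. Invert $\psi$ on this interval, apply (6), and project onto $\mathcal X$. On the event $|\hat z-z|\le\ell$, the resulting estimate of $z$ has mean error at most $C_d\,\ell(1+\sigma)/\tau$.

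Use evaluation $2d+3$ at this estimate. Since $r=1/\tau$, it covers $z$ with probability at least $1-C_d\,\ell(1+\sigma)-o(1)$. This is at least $1-\delta$ when $\ell$ is small and $\tau$ is then large. ∎

## E. Proof of Theorem 4

In this section constants are absolute, $d$ is large, and all probabilities are under the original prior.

**The field is nearly linear.** Put $a=d^{-1/4}$, $b=a/\sqrt3$ and $B=b\sqrt d$, so that $\tau_1=B-\log d$. We have $\nabla f(0)=b\theta$ with $\theta\sim N(0,I)$. Regression on $f(0)$ and $\theta$ gives

$$f(x)=f(0)\kappa(a|x|)+b\,\varphi(x)\langle\theta,x\rangle+\rho(x),\qquad\varphi(x)=(1+a|x|)e^{-a|x|}.$$

Here $f(0),\theta,\rho$ are independent, and $1-a^2/2\le\varphi\le1$ on $\mathcal X$.

Second derivatives of $f$ in unit directions have variance at most $a^4\kappa^{(4)}(0)=1/d$. The variable $\rho(x)$ is an orthogonal projection of the Taylor remainder $f(x)-f(0)-\langle\nabla f(0),x\rangle$. Hence $\rho(0)=0$ and $\mathrm{Var}(\rho(x)-\rho(x'))\le|x-x'|^2/d$ on $\mathcal X$. The Sudakov–Fernique inequality gives $\mathbb E\sup\rho\le1$, and Borell's inequality gives $\mathbb P(\sup|\rho|>2)\le2e^{-d/2}$.

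Let $\mathcal E_T$ be the event that $\sup|\rho|\le2$, $\big||\theta|-\sqrt d\big|\le d^{1/4}$ and $|f(0)|\le T$. Its complement has probability at most $4e^{-c\sqrt d}+2e^{-T^2/2}$. With $\nu=\theta/|\theta|$, on $\mathcal E_T$ we have

$$|f(x)-B\langle\nu,x\rangle|\le T+3\quad\text{for all }x\in\mathcal X. \tag{11}$$

**A good policy.** Evaluate each of $\pm e_1,\dots,\pm e_d$ exactly $\lceil d^{3/4}\rceil$ times, which uses half the budget. Let $Y_i$ be half the difference between the averages at $e_i$ and $-e_i$. Then

$$\mathbb E|Y-b\varphi(e_1)\theta|^2\le d\Big(\frac1d+\frac1{2d^{3/4}}\Big)\le2d^{1/4}.$$

Take $T=\frac12\log d$. On $\mathcal E_T$ we have $|b\varphi(e_1)\theta|\ge d^{1/4}/2$. By Markov's inequality, with probability tending to one, $\mathcal E_T$ holds and $\hat\nu=Y/|Y|$ satisfies $|\hat\nu-\nu|^2\le a\sqrt{\log d}$.

In that case every $x\in\mathcal X$ within $2a$ of $\hat\nu$ has $B(1-\langle\nu,x\rangle)\le\sqrt{\log d}+2$. By (11), $\mathcal S$ contains the ball of radius $a$ about $(1-a)\hat\nu$. Along one diameter, this ball holds $n/2$ disjoint balls of radius $r$. Sampling their centers proves the first two claims.

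**ECI stays close to $\nu$.** Now take $T=d^{1/9}$ and $v_*=e^{-d}\omega r^d$. Say that step $i$ *hits* if $\mathbb N_r(x_i)$ meets $\mathcal S$. Then

$$\mathbb E\,u(\mathcal D_n)\le v_*+n\omega r^d\,\mathbb P\big(\text{some step hits},\ \mathrm{Vol}(\mathcal S)\ge v_*\big). \tag{12}$$

Let $w_i$ maximize $p_{i-1}$ over the points of $\mathcal X$ at distance at most $r$ from $x_i$. By conditional Markov's inequality,

$$\mathbb P\Big(\mathrm{Vol}(\mathcal S\cap U_{i-1})\ge v_*,\ \int_{U_{i-1}}p_{i-1}<e^{-d}v_*\Big)\le e^{-d}.$$

If the integral is at least $e^{-d}v_*$, cover $\mathcal X$ by at most $(3/r)^d$ balls of radius $r$ centered in $\mathcal X$. The choice made by ECI then forces

$$p_{i-1}(w_i)\ge e^{-2d}(r/3)^d\ge e^{-\Gamma^2/2},\qquad\Gamma=\sqrt{8d\log d}. \tag{13}$$

Write $\mu_t,v_t$ for the posterior mean and variance. Inequality (13) implies $\tau_1-\mu_{i-1}(w_i)\le\Gamma\sqrt{v_{i-1}(w_i)}$. Also $\mu_{i-1}(w_i)-f(w_i)\le\Gamma\sqrt{v_{i-1}(w_i)}$, except with probability $e^{-\Gamma^2/2}\le e^{-d}$. The posterior standard deviation is $1$-Lipschitz. So, outside an event $\mathcal B$ of probability at most $2ne^{-d}$, if $\mathrm{Vol}(\mathcal S)\ge v_*$ then every step $i$ up to the first hit satisfies

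$$\tau_1-f(w_i)\le2\Gamma\big(\sqrt{v_{i-1}(x_i)}+r\big). \tag{14}$$

The kernel matrix $K$ of the $n$ samples is the sum of two positive semidefinite matrices. One has rank at most $d+1$ and trace at most $n$. The other comes from $\rho$ and has trace at most $n/d$. Since $v\le2\log(1+v)$ on $[0,1]$,

$$\sum_{i\le n}v_{i-1}(x_i)\le2\log\det(I+K)\le2(d+1)\log(1+n)+2n/d\le Cd\log d.$$

Suppose now that $\mathcal E_T\setminus\mathcal B$ holds, $\mathrm{Vol}(\mathcal S)\ge v_*$, and the first hit is at step $t+1$. Summing (14) and using Cauchy–Schwarz and (11) gives

$$B\sum_{i\le t}(1-\langle\nu,x_i\rangle)\le C\Gamma\sqrt{nd\log d}+CnT\le Cd^{15/8}\log d.$$

The component $x_i^\perp$ orthogonal to $\nu$ satisfies $|x_i^\perp|^2\le2(1-\langle\nu,x_i\rangle)$. Since $b^2/B\le d^{-3/4}$, we get $b^2\sum_{i\le t}|x_i^\perp|^2\le Cd^{9/8}\log d$.

Define $P_t=I+b^2\sum_{i\le t}\varphi(x_i)^2x_ix_i^\top$. Apply Hadamard's inequality in an orthonormal basis containing $\nu$, followed by the AM–GM inequality. This gives

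$$\det P_t\le(1+n)(Cd^{1/8}\log d)^{d-1}\le(C'd^{1/8}\log d)^d. \tag{15}$$

**ECI has learned too little to hit.** By (11), every $x\in\mathcal S$ has $|x-\nu|^2\le4T/B\le Cd^{-5/36}$. The hit at step $t+1$ therefore implies

$$|\theta-\sqrt d\,x_{t+1}|^2\le Cd\cdot d^{-5/36}. \tag{16}$$

We now bound the unconditional probability that (15) and (16) both hold for a fixed $t$. The data $\mathcal D_t$ determine $x_{t+1}$ and whether (15) holds. Given $\mathcal D_t$, $f(0)$ and $\rho$, the vector $\theta$ is Gaussian with precision matrix $P_t$, so its density is at most $(2\pi)^{-d/2}\sqrt{\det P_t}$. A ball of squared radius $sd$ has volume at most $(2\pi es)^{d/2}$. The probability is thus at most

$$\big(Cd^{1/8-5/36}\log d\big)^{d/2}=\big(Cd^{-1/72}\log d\big)^{d/2}\le e^{-d}.$$

Summing over $t$, the probability in (12) is at most $3ne^{-d}+\mathbb P(\mathcal E_T^c)\le3e^{-d^{2/9}/2}$. Since $2/9>1/5$, the theorem follows. ∎

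## F. Proof of Proposition 1

(i) The function $p_t$ is continuous and $\mathcal X$ is connected. Hence both ONE-S and EZ choose a point with $p_t(x_{t+1})\ge\frac12\sup p_t$. The upper bounds use the definition of ECI only to obtain $\pi_t(w)\ge c$ in Lemma 4 and to obtain (13). Both inequalities hold for these policies with $w$ equal to the chosen point.

(ii) Repeat the proof of the upper bound in Theorem 2, defining consistency using only $x_{s+1},\dots,x_t$. Lemma 4 applies at every ECI step. By (5), the first $s$ samples contribute at most $C\tau\sqrt s/\sigma$ to $\|M_t\mathbf 1_{\mathcal A_t}\|_q$. The remaining samples contribute at most $C\tau/\sigma$, as before. Lemma 1 with $\varepsilon=\sigma/(\tau\sqrt{s+1})$ gives

$$V_n\le Cn\big(\lambda\sqrt{s+1}/\sigma\big)^d+o(1).$$

With $\sigma=\sqrt n$ and $\lambda=2n^{-1/d}$, this is at most $C((s+1)/n)^{d/2}+o(1)$, while $V_n^*\ge c$ by Theorem 1. ∎
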